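# Polylogarithmic MDL Regret in Polynomial Time for Quantized and Tabular Models on Sparse Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian mixture over all feature subsets pays only a logarithmic price per useful feature, but has exponentially many states. Known efficient substitutes either lose this rate or restrict the correlations among features. We study online logistic regression over $T$ rounds, with at most $d$ active binary features per example and no other assumption on the features or labels. A deterministic, improper algorithm is presented, whose running time is polynomial in $d$ and $T$. Its regret is $O(d(\|\mathbf z\|_1+1)\log^5T)$ against every weight vector $\delta\mathbf z$ with $\mathbf z$ integer and $0<\delta\le1$. For a bounded number of weight levels, this is linear in the model size and independent of the number of useless features. Run on feature crosses, in time polynomial in $2^d$ and $T$, the algorithm competes with every function of every feature subset $s$, including linear models with real weights. Its regret is then $O(6^dM(s)\log^6T)$, where $M(s)$ counts the patterns of $s$ that occur. No algorithm can guarantee less than $M(s)/2$ against all such functions. The proofs derive new features from past examples, and show that a predictor is nearly optimal once no single derived feature has a large benefit score.

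**Keywords:** Minimum Description Length (MDL), online learning, sparse logistic regression, feature selection

## 1. Introduction and Overview

Under the *Minimum Description Length (MDL)* principle (Rissanen, 1978), a model with $m$ out of $k$ features should cost about $m\log(kT)$ in regret. Mixtures over all subsets attain bounds of this type on individual sequences (see, e.g., Gerchinovitz, 2013), but their direct evaluation takes about $k^m$ steps. Shamir (2015) proposed replacing the complete mixture by one small mixture per feature. Each is driven by a *benefit score*, the loss saved by including that feature. His analysis assumes that these scores grow sufficiently fast, and his regularization algorithm handles correlated features by a tuned parameter.

Correlation is a real obstacle, even for two features. Let $T\ge36$ be a square. Suppose that both features are active in $T-\sqrt T$ rounds with balanced labels, and that only the first is active in the remaining rounds, all labeled 1. Relative to the zero predictor, neither feature has benefit above 1, whatever its weight. Yet the weights $(1,-1)$ save more than $\sqrt T/3$. With many features, such cancellations may involve exponentially many subsets.

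Efficient methods offer three kinds of guarantees.

- First order methods have regret of order $\sqrt T$ (Kivinen and Warmuth, 1997; McMahan and Streeter, 2010).
- Dense mixtures have regret logarithmic in $T$ but linear in $k$ (Kakade and Ng, 2004; Foster et al., 2018).
- Fast sparse rates hold under irrepresentability, restricted isometry or restricted curvature conditions (Steinhardt et al., 2014; Kale et al., 2017; Gaillard and Wintenberger, 2018; Yang and Sun, 2026).

On general designs, and under a complexity assumption, efficient estimators with sparse output cannot dispense with such conditions (Zhang et al., 2014). The closest work that relaxes them concerns batch regression. Kelner et al. (2023) enlarge the feature set so that sparse models have small $L_1$ representations, which handles designs with few outlying eigenvalues. Chandrasekaran et al. (2025) allow any design, but need a random support and obtain a slow rate.

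We use a different property, typical of the click prediction data that motivated the benefit score (McMahan et al., 2013; Shamir and Szpankowski, 2021). Each example has only $d\ll k$ active binary features, as in the infinite attribute model of Blum (1992). We obtain the following bounds for every sequence of such examples and every sequence of labels.

| Comparator | Regret | Time polynomial in |
|---|---|---|
| $m$ features, weights in $\delta\cdot\{-Q,\dots,Q\}$, any $\delta\in(0,1]$ | $O(dmQ\log^5T)$ | $d,T$ |
| $m$ pairwise nested or disjoint features, real weights | $O(dm\log^6T)$ | $d,T$ |
| Any function of any subset $s$ | $O(6^dM(s)\log^6T)$ | $2^d,T$ |

In every row, the features outside the model are arbitrary. We know of no earlier polynomial time algorithm with regret $m\cdot\mathrm{polylog}(kT)$ on arbitrary sequences, even for $d=3$ and weights in $\{-1,0,1\}$.

The main idea is to turn past examples into features. Apart from a few early occurrences of each feature, every example is expressed as a combination of earlier ones, with small total influence from each. The gap between a comparator and the current predictor then has a representation whose cost is a small multiple of the gap's $L_1$ norm. If the gap is integer valued, the curvature of the loss pays for that norm.

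Several ingredients are borrowed. Enlarging the feature set follows Kelner et al. (2023). Down-weighting rows of high leverage follows Cohen et al. (2015), and the determinant bound on online leverage follows Cohen et al. (2016). Stacking learners is as in online boosting (Beygelzimer et al., 2015), and offsetting correlations by curvature is as in Rakhlin and Sridharan (2014). The new steps are the decomposition in Lemma 1 and its combination with integrality in Lemma 9.

The results have limits. For arbitrary real weights, we do not obtain polylogarithmic regret that is linear in $m$ in general. The algorithm also stores past examples, its predictor is not a sparse linear model, and its running time is a large polynomial.

**Paper Outline:** Section 2 fixes the setting. Section 3 derives the new features, and Section 4 mixes them. Section 5 states the loss bounds. The remaining proofs are in the appendices.

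## 2. Problem Formulation, Background, and Notation

The horizon $T\ge3$ and the bound $d\ge1$ are known. In round $t$, the learner receives $\mathbf a_t\in\{0,1\}^k$ as the list $A_t$ of its active features, with $|A_t|\le d$. It plays a *score* $q_t\in\mathbb R$, observes $y_t\in\{0,1\}$, and incurs the loss $f_t(q_t)$, where
$$f_t(q)\triangleq\log(1+e^q)-y_tq .$$
This is the log loss of the probability $\sigma(q)\triangleq1/(1+e^{-q})$, and it is 1-Lipschitz in $q$. For a score sequence $\mathbf q$, let $\mathcal L(\mathbf q)\triangleq\sum_tf_t(q_t)$. Logarithms are natural unless a base is shown. All constants in $O(\cdot)$ are absolute.

Let $\Gamma\triangleq2\log T$ and $J\triangleq1+\lfloor\log_2T\rfloor$. Clipping a score to $[-\Gamma,\Gamma]$ raises its loss by at most $T^{-2}$.

The learner has a finite *pool* $\mathcal E$ of experts. Each expert $o$ announces a score $o_t\in[-\Gamma,\Gamma]$ before $y_t$ is revealed. The *default pool* consists of the constant scores in $[-\Gamma,\Gamma]$ that are multiples of $1/T$. Any real constant can be replaced by one of these at a cost of at most $2/T$ per round. The clipped output of any base algorithm may be added to the pool.

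The *benefit* of a correction $\mathbf h\in\mathbb R^T$ relative to $\mathbf q$ is
$$B(\mathbf h)\triangleq\mathcal L(\mathbf q)-\mathcal L(\mathbf q+\mathbf h).$$
Let $g_t\triangleq y_t-\sigma(q_t)$, $v_t\triangleq\sigma'(q_t)$, and $\psi(x)\triangleq\min\{x^2,|x|\}$. Note that $\psi(2x)\le4\psi(x)$. Since $|(\log\sigma')'|\le1$, the first order Taylor remainder of $f_t$ at $q_t$, for a step $h$, lies between $v_t(e^{-|h|}-1+|h|)$ and $v_t(e^{|h|}-1-|h|)$. Hence
$$B(\mathbf h)\le\sum_tg_th_t-\frac13\sum_tv_t\psi(h_t)\qquad\text{for all }\mathbf h,\tag{1}$$
$$B(\mathbf h)\ge\sum_tg_th_t-\sum_tv_th_t^2\qquad\text{if }\|\mathbf h\|_\infty\le1.\tag{2}$$
If $|q_t|\le\Gamma$, then $1/(4T^2)\le v_t\le1/4$.

## 3. The Feature Derivation Algorithm

Algorithm 1 processes a set $I$ of rounds in order. With each $t\in I$ it receives $\mathbf a_t$ and an integer *target* $n_t$, where $|n_t|\le T^3$. It forms $\bar{\mathbf a}_t\triangleq(n_t,\mathbf a_t)$. The target is coordinate 0, which counts as active in every round.

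The algorithm outputs derived features $\boldsymbol\chi^{j,i}$ and $\boldsymbol\kappa^{j,\tau}$. These are vectors indexed by rounds, and every entry that is not set explicitly is 0. Each level $j$ has its own counters, matrix $G$, vectors $\mathbf b_\tau$ and weights $\omega_\tau$.

---

**Algorithm 1** Feature Derivation (parameter $\theta\in(0,1]$)

Set $D\triangleq\lceil80(d+1)\log T/\theta\rceil$. Every level starts with zero counters and $G=T^{-2}\,\mathrm{Id}$. Each $t\in I$ first arrives at level 1. When $t$ arrives at level $j$:

1. Increment the counter of every active coordinate. Call an active coordinate *young* if its counter is at most $D$.
2. Let $\mathbf b_t$ be $\bar{\mathbf a}_t$ with the young coordinates set to 0. Let $\ell_t\leftarrow\mathbf b_t^{\top}G^{-1}\mathbf b_t$.
3. If $\ell_t\le\theta$, the round *stops* at level $j$. Set $\omega_t\leftarrow1$. Set $\chi^{j,i}_t\leftarrow\bar a_{t,i}$ for every young $i$. Set $\kappa^{j,\tau}_t\leftarrow\omega_\tau\mathbf b_\tau^{\top}G^{-1}\mathbf b_t$ for every earlier arrival $\tau$ at this level.
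4. Otherwise, let $\omega_t$ be the power of two in $(\theta/(2\ell_t),\theta/\ell_t]$, and send $t$, with its full vector $\bar{\mathbf a}_t$, to level $j+1$.
5. In both cases, update $G\leftarrow G+\omega_t\mathbf b_t\mathbf b_t^{\top}$.

---

Thus $\boldsymbol\chi^{j,i}$ records early occurrences of coordinate $i$, and $\boldsymbol\kappa^{j,\tau}$ records the influence of example $\tau$ on later examples.

**Lemma 1** *Every round stops by level $J$. Each $\boldsymbol\chi^{j,i}$ has at most $D$ nonzero entries, and*
$$\|\boldsymbol\kappa^{j,\tau}\|_\infty\le\theta,\qquad\|\boldsymbol\kappa^{j,\tau}\|_2^2\le2\theta .$$
*For $\mathbf z\in\mathbb R^k$, let $e_t\triangleq\mathbf z\cdot\mathbf a_t-n_t$ on $I$, and $e_t\triangleq0$ elsewhere. Then*
$$\mathbf e=\sum_{j=1}^J\Big(\sum_\tau\beta_{j,\tau}\boldsymbol\kappa^{j,\tau}+\sum_{i\ge1}z_i\boldsymbol\chi^{j,i}-\boldsymbol\chi^{j,0}\Big)+\boldsymbol\xi,\tag{3}$$
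*where $\|\boldsymbol\xi\|_1\le\|\mathbf z\|_1+1$ and, for every $j$,*
$$\sum_\tau|\beta_{j,\tau}|\le\|\mathbf e\|_1+D\|\mathbf z\|_1.\tag{4}$$

Neither $k$ nor a condition number appears in these bounds. The proof is in Appendix A.

We number the features by order of first appearance. There are then at most $J(dT+T+1)$ derived features, and their indices are known in advance.

## 4. Derived Features in a Bayesian Mixture

The full algorithm is a stack of layers. A layer receives scores $q_t\in[-\Gamma,\Gamma]$, forms candidate corrections, and mixes over them.

### 4.1 Candidate Corrections

A *view* consists of a set $I$ of rounds, two numbers $\nu$ and $\delta$, multipliers $\lambda_t\in[-1,1]$, and targets $n_t$. The number $\nu$ ranges over the powers of two in $[1/(4T^2),1/4]$. Let $I_\nu\triangleq\{t:\nu/2<v_t\le\nu\}$. There are two kinds of views.

- *Grid views.* For each $o\in\mathcal E$, each $\delta\in\{1/T,2/T,\dots,1\}$ and each $\nu$, take $I=I_\nu$ and $\lambda_t=1$. Let $n_t$ be an integer nearest to $(q_t-o_t)/\delta$.
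- *Cell views.* For each $o\in\mathcal E$, each power of two $\rho\in[1/T,4\Gamma]$ and each $\nu$, take $I=\{t\in I_\nu:\rho/2<|o_t-q_t|\le\rho\}$. Let $\lambda_t=(o_t-q_t)/\rho$, $\delta=\min\{\rho,1\}$ and $n_t=0$.

In every view, $\delta|n_t|\le2\Gamma+1$ and $|n_t|\le T^3$. Given a benefit threshold $\mu\ge1$, run Algorithm 1 on each view with
$$\theta\triangleq\frac{\nu\delta^2}{2^{17}\mu J^2}.\tag{5}$$

The *candidates* of the layer are the following corrections.

- For every view, every derived feature $\boldsymbol\phi$ of that view, and every integer $i$ with $\theta\le2^i\le2T^4$, the two sequences $h_t=\pm2^{-i}\lambda_t\phi_t$. These are 0 outside $I$.
- For every pair $(o,\delta)$ of a grid view, the sequence $h_t=r_t/12$, where $r_t\triangleq o_t+\delta n_t-q_t$ is the rounding error.

Every $h_t$ is known before $y_t$. The number $N$ of candidates is at most $\mu\,(dT|\mathcal E|)^{O(1)}$. We can therefore fix an integer $\mu=O(\log(dT|\mathcal E|))$ such that
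$$\mu\ge\log(TN)+2.\tag{6}$$

### 4.2 Layered MDL Mixture

---

**Algorithm 2** Layered MDL Mixture (LMM)

Use $T$ layers. Each gives prior weight $1-1/T$ to the zero correction and $1/(TN)$ to each candidate. In round $t$, feed the score 0 to layer 1. Each layer in turn, given its input $q_t$, does the following:

1. Compute $h_t$ for all candidates.
2. Let $p_t$ be the weighted average of $\sigma(q_t+h_t)$ over all corrections. The weight of a correction is its prior times the exponential of its benefit over rounds $1,\dots,t-1$.
3. Clip $\sigma^{-1}(p_t)$ to $[-\Gamma,\Gamma]$. Pass on a number in this interval within $T^{-2}$ of the result.

Play the output of the last layer. Then observe $y_t$ and update all benefits.

---

The linear algebra involves at most $dT+1$ coordinates. The number of operations is thus polynomial in $d$, $T$ and $|\mathcal E|$, and $k$ enters only through reading feature names. The tolerance in Step 3 and the dyadic weights in Algorithm 1 keep the required precision from growing across layers and rounds.

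## 5. Analysis and Loss Bounds

All upper bounds hold for every sequence, and simultaneously for all comparators. Since the algorithm is deterministic, the sequence may be chosen adaptively.

### 5.1 Loss Relative to a Stable Layer

Call the input of a layer *stable* if every candidate of that layer has total benefit at most $\mu$.

**Proposition 2** *Some layer has a stable input. The input $\mathbf q$ of every layer satisfies $\mathcal L(\mathrm{LMM})\le\mathcal L(\mathbf q)+4$.*

**Proof** The probabilities $p_t$ of a layer have total loss
$$\mathcal L(\mathbf q)-\log\sum_{\mathbf h}\mathrm{prior}(\mathbf h)\,e^{B(\mathbf h)} .$$
Step 3 adds at most $2/T$. Keeping only the zero correction in the sum shows that a layer raises the loss by at most $4/T$, which gives the second claim.

If the input is not stable, then by (6) the layer lowers the loss by at least $2-2/T>1$. This cannot happen in all $T$ layers, because the initial loss is $T\log2$ and losses are nonnegative. □

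It remains to show that stability, a condition on polynomially many single corrections, certifies a small regret against exponentially many models. Appendix B does so for the two theorems below. The corollaries are proved in Appendix C.

### 5.2 Loss for Quantized Models

**Theorem 3** *For every $o\in\mathcal E$, every $\delta\in(0,1]$ and every $\mathbf z\in\mathbb Z^k$,*
$$\mathcal L(\mathrm{LMM})\le\sum_tf_t(o_t+\delta\,\mathbf z\cdot\mathbf a_t)+O\!\left(d\,(\|\mathbf z\|_1+1)\,\log^4T\,\log(T|\mathcal E|)\right).\tag{7}$$

With the default pool, the last term is $O(d(\|\mathbf z\|_1+1)\log^5T)$, and the comparator may have any bias in $[-\Gamma,\Gamma]$. A model with $m\ge1$ features and $|z_i|\le Q$ thus costs $O(dmQ\log^5T)$. The algorithm is not told $m$, $Q$ or $\delta$.

Rounding gives a bound for all real weights, with a cube root in place of the usual square root.

**Corollary 4** *For $\mathbf u\in\mathbb R^k$, let $n(\mathbf u)\le dT$ be the total number of occurrences of the features in its support. With the default pool, the regret against the scores $\mathbf u\cdot\mathbf a_t$ is*
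$$O\!\left((d\|\mathbf u\|_1\log^5T)^{2/3}\,n(\mathbf u)^{1/3}+d(\|\mathbf u\|_1+1)\log^5T\right).$$

### 5.3 Loss for Partition Models

Integrality can also come from the structure of a model instead of its weights. A *partition model* divides the rounds into nonempty cells $c$. Each cell has an expert $o^c\in\mathcal E$ and a vector $\mathbf z_c\in\mathbb R^k$, such that $\mathbf z_c\cdot\mathbf a_t$ is 1 on the cell and 0 off it.

**Theorem 5** *For every partition model,*
$$\mathcal L(\mathrm{LMM})\le\sum_c\sum_{t\in c}f_t(o^c_t)+O\Big(d\sum_c\|\mathbf z_c\|_1\,\log^5T\,\log(T|\mathcal E|)\Big).\tag{8}$$

For a feature subset $s$, call $A_t\cap s$ the *pattern* of round $t$. Let $M(s)$ be the number of distinct patterns. A *table* on $s$ assigns a real score to each pattern. Every linear model supported on $s$ is a table.

For $1\le r\le d$, a *cross* is a set of at most $r$ features, possibly empty. It is active when all its members are. A round has at most $d_r\triangleq\sum_{i\le r}\binom di$ active crosses.

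**Corollary 6** *Run LMM on the crosses with the default pool, in time polynomial in $d_r$ and $T$. For every $s$ with $|A_t\cap s|\le r$ in all rounds, the regret against every table on $s$ is*
$$O\!\left(3^rd_r\,M(s)\log^6T\right).$$
*For $r=d$, this covers every subset, and the bound is $O(6^dM(s)\log^6T)$.*

*If the at most $d$ nonzero features take values in $[-1,1]$, a larger pool gives $r$ times the same bound, in time $(dT)^{O(r)}$, against every linear model $\mathbf u$ supported on such an $s$ with $\|\mathbf u\|_\infty\le T$.*

Since $M(s)\le(|s|+1)^d$, every fixed $d$ admits a polynomial time algorithm with regret $\mathrm{poly}(m)\log^6T$ for real weights. A Bayesian mixture of linear models on $s$ has loss at least the infimum of their losses. For binary features, Corollary 6 therefore also compares LMM with such a base learner run on $s$ alone, without a growth condition on benefits.

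Crosses are unnecessary when the useful features form a hierarchy, as do contexts in a tree or nested categories.

**Corollary 7** *Add a constant feature, and run LMM with the default pool. Let $s$ have $m\ge1$ features whose sets of active rounds are pairwise nested or disjoint. Then the regret against every table on $s$ is $O(dm\log^6T)$.*

The hierarchy is unknown to the algorithm, and the features outside $s$ need not respect it.

### 5.4 Lower Bounds

**Proposition 8** *For every feature sequence, subset $s$ and learner, some label sequence forces expected regret at least $M(s)/2$ against tables on $s$. For $d=1$ and $m\le\min\{k,T\}$, some sequence forces expected regret at least $m/3$ against models with $m$ weights in $\{-1,1\}$.*

Thus, for fixed $d$, the bound for tables is optimal up to $O(\log^6T)$ on every feature sequence and for every subset, even among learners that are told the subset. Theorem 3 is optimal for ternary weights up to $O(d\log^5T)$.

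## 6. Conclusions

Benefit scores of the given features can miss large gains hidden by correlation. On sparse binary examples, polynomially many derived features remove this defect for quantized and tabular models. If none of them has benefit above a logarithmic threshold, then no such model is much better than the current predictor. A stack of small Bayesian mixtures reaches this state online.

Two questions remain open. The first is whether $\|\mathbf z\|_1$ in Theorem 3 can be replaced by the binary description length of $\mathbf z$, which would give near-optimal regret for all bounded real weights. The second is whether the time per round can be made nearly linear in $d$.

## Appendix A - Proof of Lemma 1

Fix a level $j$. Write $G_t$ and $G_t^+$ for its matrix before and after an arrival $t$. In both Step 3 and Step 4,
$$\omega_t\le1,\qquad\omega_t\ell_t\le\theta.\tag{9}$$

**Number of levels.** Let $N_j$ rounds arrive at level $j$. A coordinate that is nonzero in some $\mathbf b_t$ is active in more than $D$ arrivals. There are therefore at most $(d+1)N_j/D$ such coordinates. The matrix $T^2G$ equals the identity outside them, and its diagonal entries are at most $1+T^9\le T^{10}$. By Hadamard's inequality, the final matrix satisfies
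$$\log\det(T^2G)\le\frac{10(d+1)N_j\log T}{D}\le\frac{\theta N_j}{8}.$$
By the matrix determinant lemma, the left side equals $\sum_t\log(1+\omega_t\ell_t)$. Each round sent to the next level contributes at least $\log(1+\theta/2)\ge\theta/4$. Hence $N_{j+1}\le N_j/2$, and $N_{J+1}\le T2^{-J}<1$.

**Sizes of the derived features.** A coordinate is young in at most $D$ arrivals, which gives the claim on $\boldsymbol\chi^{j,i}$.

Let $t>\tau$ stop at level $j$. Since $G_t\succeq G_\tau$, the Cauchy–Schwarz inequality and (9) give
$$|\kappa^{j,\tau}_t|\le\omega_\tau\sqrt{\ell_\tau\ell_t}\le\theta .$$
Since $\omega_t=1$, the Sherman–Morrison formula gives
$$(\kappa^{j,\tau}_t)^2=(1+\ell_t)\,\omega_\tau^2\,\mathbf b_\tau^{\top}\big(G_t^{-1}-(G_t^+)^{-1}\big)\mathbf b_\tau .$$
Here $1+\ell_t\le2$. The matrix differences are positive semidefinite for all arrivals, and they telescope. Thus $\|\boldsymbol\kappa^{j,\tau}\|_2^2\le2\omega_\tau^2\ell_\tau\le2\theta$.

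**Representation.** Let $\bar{\mathbf z}\triangleq(-1,\mathbf z)$, so that $e_t=\bar{\mathbf z}\cdot\bar{\mathbf a}_t$. Let $\beta_{j,\tau}\triangleq\bar{\mathbf z}\cdot\mathbf b_\tau$ for each arrival $\tau$ at level $j$. Suppose that $t$ stops at level $j$, and put $\mathbf w\triangleq G_t^{-1}\mathbf b_t$. Expanding $\mathbf b_t=G_t\mathbf w$ gives
$$\bar{\mathbf z}\cdot\mathbf b_t=T^{-2}\,\bar{\mathbf z}\cdot\mathbf w+\sum_\tau\beta_{j,\tau}\kappa^{j,\tau}_t .$$
The young coordinates contribute the rest of $e_t$, namely $\sum_{i\ge1}z_i\chi^{j,i}_t-\chi^{j,0}_t$. Derived features of other levels vanish at $t$. This proves (3) with $\xi_t=T^{-2}\,\bar{\mathbf z}\cdot\mathbf w$.

Since $T^{-2}\|\mathbf w\|_2^2\le\mathbf w^{\top}G_t\mathbf w=\ell_t\le1$, we have $|\xi_t|\le\|\bar{\mathbf z}\|_2/T$. The bound on $\|\boldsymbol\xi\|_1$ follows.

In the first $D$ arrivals, all active coordinates are young, so $\beta_{j,\tau}=0$. In later arrivals, coordinate 0 is not young, so
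$$|\beta_{j,\tau}|\le|e_\tau|+\sum_{i\ge1\text{ young at }\tau}|z_i| .$$
Summing over $\tau$ proves (4). □

## Appendix B - Proofs of Theorems 3 and 5

By Proposition 2, $\mathcal L(\mathrm{LMM})\le T\log2+4$, so both theorems are trivial if $d>T$. Assume $d\le T$, so that $\mu=O(\log(T|\mathcal E|))$.

Fix a layer with a stable input $\mathbf q$. Let $\boldsymbol\Delta$ be the comparator's score sequence minus $\mathbf q$. By Proposition 2, the regret is at most $B(\boldsymbol\Delta)+4$. Both theorems rest on the following lemma.

**Lemma 9** *Fix a view of this layer. Let $\mathbf z\in\mathbb R^k$ be such that $e_t=\mathbf z\cdot\mathbf a_t-n_t$ is an integer for every $t\in I$. Let $E\triangleq\nu\sum_{t\in I}\psi(\delta e_t)$. Then*
$$\delta\sum_{t\in I}g_t\lambda_te_t\le\frac E{32}+O\!\left(d\mu\log^3T\,(\|\mathbf z\|_1+1)\right).\tag{10}$$

**Proof** For a vector $\boldsymbol\phi$, write $\langle\boldsymbol\phi\rangle\triangleq\sum_{t\in I}g_t\lambda_t\phi_t$. For a derived feature $\boldsymbol\phi$, let
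$$H\triangleq\max\left\{\theta,\ \|\boldsymbol\phi\|_\infty,\ \sqrt{\nu/\mu}\,\|\boldsymbol\phi\|_2\right\}.$$
Then $\theta\le H\le T^4$. Choose $i$ with $H\le2^i<2H$. Both candidates $h_t=\pm2^{-i}\lambda_t\phi_t$ satisfy $\|\mathbf h\|_\infty\le1$ and $\sum_tv_th_t^2\le\mu$. Stability and (2) give $2^{-i}|\langle\boldsymbol\phi\rangle|\le2\mu$, and so
$$|\langle\boldsymbol\phi\rangle|\le4\mu H.\tag{11}$$

Let $P\triangleq\nu\delta^2D$. By (5) and the choice of $D$,
$$\mu J^2\log T\le P=O(d\mu\log^3T).$$
In particular, $J\sqrt{\mu P}\le P$. We apply $\delta\langle\cdot\rangle$ to the four kinds of terms in (3).

*Influence features.* For $\boldsymbol\kappa^{j,\tau}$, Lemma 1 and (5) give
$$H\le\max\{\theta,\sqrt{2\nu\theta/\mu}\}=\frac{\nu\delta}{256\mu J}.$$
Hence $|\langle\boldsymbol\kappa^{j,\tau}\rangle|\le\nu\delta/(64J)$. Since $e_t$ is an integer and $\delta\le1$, we have $\delta^2|e_t|\le\psi(\delta e_t)$. By (4), these terms contribute at most
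$$\frac{\nu\delta^2}{64}\left(\|\mathbf e\|_1+D\|\mathbf z\|_1\right)\le\frac E{64}+P\|\mathbf z\|_1 .$$

*Early occurrences.* For $i\ge1$, the vector $\boldsymbol\chi^{j,i}$ is binary with at most $D$ ones. Thus $H\le\max\{1,\sqrt{\nu D/\mu}\}=\sqrt{P/\mu}/\delta$. By (11), these terms contribute at most
$$4J\sqrt{\mu P}\,\|\mathbf z\|_1\le4P\|\mathbf z\|_1 .$$

*Early targets.* Let $R\triangleq\|\mathbf z\|_1+2\Gamma+1$. Then $R\ge1$, $\delta|n_t|\le R$ and $\delta|e_t|\le R$. It follows that $\nu\delta^2\|\mathbf e\|_2^2\le RE$.

The vector $\boldsymbol\chi^{j,0}$ equals $n_t=\mathbf z\cdot\mathbf a_t-e_t$ on at most $D$ rounds, and vanishes elsewhere. So $\|\boldsymbol\chi^{j,0}\|_2\le\|\mathbf e\|_2+\sqrt D\|\mathbf z\|_1$, and
$$\delta H\le R+\frac{\sqrt{RE}+\sqrt P\,\|\mathbf z\|_1}{\sqrt\mu}.$$
By (11), the $J$ terms of this kind contribute at most
$$4J\mu R+4J\sqrt{\mu RE}+4P\|\mathbf z\|_1\le\frac E{64}+260J^2\mu R+4P\|\mathbf z\|_1 .$$
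Here we used $4J\sqrt{\mu RE}\le E/64+256J^2\mu R$. Also, $J^2\mu R=O(P(\|\mathbf z\|_1+1))$.

*Remainder.* Since $|g_t\lambda_t|\le1$, we have $\delta|\langle\boldsymbol\xi\rangle|\le\|\mathbf z\|_1+1$.

Adding the four contributions proves (10). □

**Proof of Theorem 3** Rounding $\delta$ up to a multiple of $1/T$ changes the comparator's loss by at most $\|\mathbf z\|_1$. We may therefore assume that $\delta$ is such a multiple.

Use the targets $n_t$ and rounding errors $r_t$ of the pair $(o,\delta)$. Let $e_t\triangleq\mathbf z\cdot\mathbf a_t-n_t\in\mathbb Z$. Then $\Delta_t=\delta e_t+r_t$, with $|r_t|\le\delta/2$. Considering the cases $e_t=0$ and $e_t\ne0$ gives
$$|r_t|\le|\Delta_t|,\qquad\delta|e_t|\le2|\Delta_t| .$$

Let $\Psi\triangleq\sum_tv_t\psi(\Delta_t)$. Since $r_t^2=\psi(r_t)\le\psi(\Delta_t)$, stability of the candidate $r_t/12$ and (2) imply
$$\sum_tg_tr_t\le12\mu+\Psi/12.\tag{12}$$

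The $O(\log T)$ sets $I_\nu$ partition the rounds, and $\nu\psi(\delta e_t)\le8v_t\psi(\Delta_t)$ on $I_\nu$. Summing (10) over the grid views of $(o,\delta)$ yields
$$\delta\sum_tg_te_t\le\Psi/4+O\!\left(d\mu\log^4T\,(\|\mathbf z\|_1+1)\right).\tag{13}$$

By (1), $B(\boldsymbol\Delta)$ is at most the sum of the left sides of (12) and (13), minus $\Psi/3$. The multiples of $\Psi$ cancel, and (7) follows. □

**Proof of Theorem 5** Fix a cell $c$, and let $e_t\triangleq\mathbf z_c\cdot\mathbf a_t$ be its indicator. Since $c$ is nonempty, $\|\mathbf z_c\|_1\ge1$.

Consider a cell view $(o^c,\rho,\nu)$ with round set $I$. On $I\cap c$ we have $\Delta_t=\rho\lambda_t$, and in Lemma 9 we have $E=\nu\delta^2|I\cap c|$. Multiply (10) by $\rho/\delta=\max\{1,\rho\}$. On $I\cap c$,
$$\nu\rho\delta=\nu\psi(\rho)\le8v_t\psi(\Delta_t).$$
Therefore
$$\sum_{t\in I\cap c}g_t\Delta_t\le\frac14\sum_{t\in I\cap c}v_t\psi(\Delta_t)+\max\{1,\rho\}\cdot O\!\left(d\mu\log^3T\,\|\mathbf z_c\|_1\right).$$

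The cell views of $o^c$ are disjoint, and they cover every $t\in c$ with $|\Delta_t|>1/T$. There are $O(\log T)$ values of $\nu$, and $\sum_\rho\max\{1,\rho\}=O(\log T)$. Over all cells together, the uncovered rounds contribute at most 1 to $\sum_tg_t\Delta_t$. Summing over views and cells, and applying (1), gives
$$B(\boldsymbol\Delta)\le1+O\Big(d\mu\log^5T\sum_c\|\mathbf z_c\|_1\Big).$$
This proves (8). □

## Appendix C - Proofs of the Corollaries and Proposition 8

**Corollary 4.** If $n(\mathbf u)=0$, apply Theorem 3 with $o=0$ and $\mathbf z=\mathbf 0$. Otherwise, fix $\delta\in(0,1]$. Round each $u_i/\delta$ to an adjacent integer $z_i$, independently and without bias. Then $\mathbb E\|\mathbf z\|_1=\|\mathbf u\|_1/\delta$.

Since $f_t''\le1/4$ and $\mathrm{Var}(\delta z_i)\le\delta^2/4$, rounding raises the expected loss by at most $\delta^2n(\mathbf u)/32$. Average (7) over $\mathbf z$, with $o=0$, and choose
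$$\delta=\min\left\{1,\ \big(d\|\mathbf u\|_1\log^5T/n(\mathbf u)\big)^{1/3}\right\}.\qquad\square$$

**Corollary 6.** Let $\mathcal P$ be the set of patterns that occur, and use one cell for each. For $U\in\mathcal P$, define a vector indexed by crosses $V$ as follows. Set $z_{U,V}\triangleq(-1)^{|V\setminus U|}$ if $U\subseteq V\subseteq U'$ for some $U'\in\mathcal P$, and $z_{U,V}\triangleq0$ otherwise.

The inner product of $\mathbf z_U$ with the cross vector of round $t$ is
$$\sum_{V:\ U\subseteq V\subseteq A_t\cap s}(-1)^{|V\setminus U|}.$$
This equals 1 if $A_t\cap s=U$, and 0 otherwise. Each $U'$ accounts for at most $3^r$ pairs $(U,V)$, so $\sum_U\|\mathbf z_U\|_1\le3^rM(s)$. Replace the table entries by default experts, at a total cost of at most 2, and apply Theorem 5 with $d_r$ in place of $d$.

For real valued features, form the crosses from the indicators of the nonzero entries. Let the pool contain every clipped linear model with at most $r$ features, numbered by first appearance, whose weights are multiples of $1/(rT)$ in $[-T,T]$. Its size is $(dT)^{O(r)}$.

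On the cell of $U$, the comparator depends only on the features in $U$. Some expert therefore loses at most $2/T$ more per round on that cell. Apply Theorem 5, noting that $\log(T|\mathcal E|)=O(r\log T)$ in the nontrivial case $d\le T$. □

**Corollary 7.** Take the distinct nonempty sets of active rounds of the features in $s$ and of the constant feature. Under inclusion, they form a tree with at most $m+1$ nodes.

The cell of a node is its set minus the sets of its children, and empty cells are dropped. The pattern is constant on each cell. The indicator of a cell is the feature of its node minus the features of its children. Each node is used at most twice, so $\sum_c\|\mathbf z_c\|_1\le2m+1$. Replace the table entries by default experts, and apply Theorem 5. □

**Proposition 8.** Draw the labels as independent fair bits. Every learner has expected loss at least $T\log2$.

For a pattern that occurs $n$ times, let $S$ be the sum of $y_t-1/2$ over its rounds. A score $x$ has loss at most $n\log2-xS+nx^2/8$ on these rounds. The choice $x=4S/n$ saves at least $2S^2/n$, whose expectation is $1/2$. Summing over the patterns proves the first claim.

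For the second, show each of $m$ features alone in one round, and no feature in the other rounds. Give each feature the weight $\pm1$ that agrees with its label. Each then saves $\log2-\log(1+e^{-1})>1/3$. □
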